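# Regularized learning in Banach spaces: the convex hull barrier

Claude

*Autonomous unpublished manuscript*

**Abstract** We study how fast a class of functions can be learned by regularization in a Banach space that is chosen with knowledge of the class but not of the input distribution. Under a locality condition on the class, we prove that no space, no nondecreasing regularizer and no choice of the regularization parameter beats the minimax rate of the absolutely convex hull of the class, up to logarithmic factors. The exponent in this bound is attained under mild regularity assumptions. For a single ReLU neuron in $D$ variables, whose minimax risk is $O(\log n/n)$, the best rate over all Banach spaces is $n^{-(D+3)/(2D+3)+o(1)}$. The barrier disappears when the input distribution is known up to a bounded factor. Every bounded class, convex or not, is then learned at its own entropy rate in a suitable Banach space.

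**Keywords** Reproducing kernel Banach spaces · Regularization networks · Minimax rates · Convex hulls · Neural networks

## 1 Introduction

A regularized learning scheme expresses prior knowledge about an unknown function through a norm. Passing from Hilbert spaces to Banach spaces greatly enlarges the supply of norms. It is natural to ask which kinds of prior knowledge can then be exploited.

Let $\mathcal F$ be a class of functions from an input space $X$ to $[-1,1]$. We observe a sample $\mathbf z$ of $n\ge2$ independent, identically distributed pairs
$$(x_j,y_j),\qquad x_j\sim\mu,\quad y_j=f(x_j)+\xi_j,\quad |\xi_j|\le1,\quad \mathbb E(\xi_j\mid x_j)=0,$$
where $f\in\mathcal F$. The risk of an estimator $\hat f$ is $\mathbb E\|\hat f-f\|_\mu^2$, with $\|\cdot\|_\mu$ the norm of $L^2(\mu)$. As is usual in learning theory, $\mu$ is unknown and arbitrary. The *minimax risk* $\mathfrak M_n(\mathcal F)$ is the infimum, over all estimators, of the worst risk over such distributions.

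A regularization network in a reproducing kernel Banach space (RKBS) $\mathcal B$ returns a minimizer of
$$\inf\{\mathcal L(g)+\lambda\phi(\|g\|_{\mathcal B}):g\in\mathcal B\},\qquad \mathcal L(g):=\sum_{j=1}^n(y_j-g(x_j))^2,\tag{1}$$
where $\lambda>0$ and $\phi:\mathbb R_+\to\mathbb R_+$ is nondecreasing. Zhang and Zhang [27], building on [26], proved a representer theorem and a characterization equation for such schemes; see [24] for later developments. One of their motivations was that the richer geometry of Banach spaces might yield better algorithms. To measure how much better, let $\mathfrak B_n(\mathcal F)$ denote the smallest worst-case risk obtainable from (1). The space may be designed for $\mathcal F$ and $n$, and both $\lambda$ and $\phi$ may depend on the data. A formal definition is given in Sect. 2.

The corresponding question for linear estimators, such as kernel ridge regression, is well understood. Their risk is a convex function of the target. They therefore do no better on a class than on its convex hull, or in the sequence model its quadratic hull [9,10]. This is a standard tool for separating kernel methods from neural networks. It does not apply to (1), whose minimizer is nonlinear in the data. Indeed, on a well-conditioned design the Lasso is much faster on sparse vectors than on their convex hull. Banach spaces also overcome the curse of dimensionality for shallow networks [3,19], and they are widely used as models of neural networks [5].

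Known lower bounds for nonlinear regularization concern particular families of penalties. They cover the Lasso [6,8], the preconditioned Lasso [11], and the variation norm of shallow networks [2]. The closest result is that of Zhang, Wainwright and Jordan [28]. They showed that coordinate-separable penalties cannot beat the rate $n^{-1/2}$ in sparse linear regression on a certain fixed design, whatever the regularization parameter. Their idea of a design that places incompatible demands on this parameter is used below. So are the two sources of error isolated by Bellec [6], the noise barrier and the large signal bias. Optimality of atomic norms [7] and of other regularizers has been studied under different criteria in [15,23].

The main purpose of this paper is to prove a lower bound for all Banach spaces at once. Write $\operatorname{aco}\mathcal F$ for the absolutely convex hull of $\mathcal F$. We show that every *local* class satisfies
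$$\mathfrak B_n(\mathcal F)+\frac1n\ \ge\ \frac{c\,\mathfrak M_n(\operatorname{aco}\mathcal F)}{\log^4n}.\tag{2}$$
Locality asks that the complexity of the class can be realized in each of two regions by functions that vanish on the other. Every class becomes local when it is placed on two disjoint copies of $X$. Nothing is assumed about the geometry of the norm.

Sect. 2 contains the definitions and three lemmas. We prove (2) in Sect. 3. In Sect. 4 we establish matching upper bounds and find the optimal exponent for a single neuron. In Sect. 5 we show that a space adapted to the input distribution escapes the barrier for every bounded class, and we quantify how accurately that distribution must be known. The last section lists the questions left open.

## 2 Admissible functions and shattering

By an RKBS we mean a real Banach space of functions on $X$ on which the point evaluations are continuous. Following [27], it is *uniform* if it is uniformly convex and uniformly Fréchet differentiable. The letters $c,C$ denote positive constants, which are absolute unless a dependence is indicated. In the upper bounds we make the customary measurability assumptions of empirical process theory. The lower bounds use finitely supported distributions and need none.

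Call $g\in\mathcal B$ *admissible* for the sample $\mathbf z$ if
$$\mathcal L(g)\le\mathcal L(h)\quad\text{for all }h\in\mathcal B\text{ with }\|h\|_{\mathcal B}\le\|g\|_{\mathcal B}.$$
Every minimizer of (1) is admissible, whatever $\lambda$ and $\phi$ are. We define $\mathfrak B_n(\mathcal F)$ as the infimum of the worst-case risk over all RKBS $\mathcal B$ and all estimators that always return an admissible function. The only property of (1) needed for the main theorem is the following form of the characterization equation of [27].

**Lemma 1** *If $g$ is admissible, then the residual functional*
$$r(h):=\frac1n\sum_{j=1}^n(y_j-g(x_j))h(x_j)$$
*satisfies $r(g)=\|r\|_{\mathcal B^*}\|g\|_{\mathcal B}$.*

*Proof* If $\|h\|_{\mathcal B}\le\|g\|_{\mathcal B}$, then $t\mapsto\mathcal L(g+t(h-g))$ attains its minimum over $[0,1]$ at $t=0$. Differentiating gives $r(h)\le r(g)$. Now take the supremum over $h$. □

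We say that $\mathcal F$ *$\gamma$-shatters* a finite set $A\subseteq X$ if the restriction of $\operatorname{aco}\mathcal F$ to $A$ contains the cube $[-\gamma,\gamma]^A$. In this case a finite subfamily already $\gamma$-shatters $A$, and
$$\sup_{f\in\mathcal F}\Big|\sum_{x\in A}v_xf(x)\Big|\ge\gamma\sum_{x\in A}|v_x|,\qquad v\in\mathbb R^A.\tag{3}$$
Conversely, (3) implies shattering when the restriction of $\mathcal F$ to $A$ is compact.

Let $d(\gamma)$ be the supremum of the sizes of $\gamma$-shattered sets. Since $\operatorname{aco}\mathcal F$ is symmetric and convex, $d(\gamma)$ is its fat-shattering dimension. By [1, Lemma 3.5], for $0<\gamma\le1$ the restriction of $\operatorname{aco}\mathcal F$ to any $m$ points has an $8\gamma$-net in the maximum norm whose cardinality is at most
$$\exp\big(C(d(\gamma)+1)\log^2(2m/\gamma)\big).\tag{4}$$
Set
$$\rho_n:=\sup_{\gamma>0}\min\{\gamma^2,\ d(\gamma)/n\}.$$
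Estimates of the next kind are standard; compare [20].

**Lemma 2** *We have $c\rho_n\le\mathfrak M_n(\operatorname{aco}\mathcal F)\le C(\rho_n+1/n)\log^2n$.*

*Proof* For the first inequality, take $\mu$ uniform on a $\gamma$-shattered set of size $d$ and labels $\pm1/2$. Then apply Assouad's lemma to the vertices of the cube of half-side $c\min\{\gamma,\sqrt{d/n}\}$.

For the second, put $\gamma^2:=\rho_n+1/n$. We may assume $\gamma\le1$. Then $d(\gamma)\le n\rho_n$, so the nets in (4) on at most $2n$ points have size at most $e^k$, where $k:=Cn\gamma^2\log^2n$. Let $\hat f$ minimize $\mathcal L$ over such a net for $x_1,\dots,x_n$. The usual bound for least squares over a finite set gives $\mathbb E\|\hat f-f\|_n^2\le C(\gamma^2+k/n)$, where $\|\cdot\|_n$ is the empirical $L^2$ norm. It remains to show that
$$\mathbb E\sup_{g\in\operatorname{aco}\mathcal F}\big(\|g-f\|_\mu^2-8\|g-f\|_n^2\big)\le C(\gamma^2+k/n).$$
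Introduce independent copies $x_j'$, pass to a net on all $2n$ points, and exchange $x_j$ with $x_j'$ according to random signs $\sigma_j$. The left side is then at most
$$C\gamma^2+\frac1n\mathbb E\max_g\sum_j\big(3\sigma_j(a_j'-a_j)-(a_j+a_j')\big).$$
Here $g$ runs over the net, and $a_j,a_j'\in[0,4]$ are the values of $(g-f)^2$ at $x_j,x_j'$. Each of these sums $Y$ satisfies $\mathbb E_\sigma e^{Y/18}\le1$. Hence the expected maximum is at most $18k$. □

Two disjoint sets $A_1,A_2$ of the same size $d$ form a *$\gamma$-split pair of size $d$* if, for $i=1,2$, the set $A_i$ is $\gamma$-shattered by
$$\{f\in\mathcal F:f=0\text{ on }A_{3-i}\}.$$
Subsets of $A_1$ and $A_2$ of equal size again form a $\gamma$-split pair. Let $d^\flat(\gamma)\le d(\gamma)$ be the supremum of the sizes of such pairs, and define $\rho_n^\flat$ from $d^\flat$ as $\rho_n$ is defined from $d$. We call $\mathcal F$ *local* if there is $L\ge1$ such that
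$$d(\gamma)\le L\big(d^\flat(\gamma/L)+1\big),\qquad\gamma>0.$$
Absolutely convex classes are local with $L=2$. So is, for an arbitrary $\mathcal F$, the class of functions on $X\times\{1,2\}$ that belong to $\mathcal F$ on one copy of $X$ and vanish on the other.

We end this section by describing typical samples from a discrete distribution. For $x\in X$, put
$$N_x:=\#\{j:x_j=x\},\qquad S_x:=\sum_{j:\,x_j=x}\xi_j.$$

**Lemma 3** *Let $\mu$ be supported on at most $2d$ points, each satisfying $n\mu(x)\ge8\log(8d)$. Let $H$ be a set of $d$ points with $\mu(x)\ge1/(2d)$ for $x\in H$. Suppose that the $\xi_j$ are uniform random signs independent of the inputs, and set $\tau:=\sqrt{d/n}$. For every target $f$, the following hold simultaneously with probability at least $1/96$:*

1. *$N_x\le2n\mu(x)$ for all $x$;*
2. *$\frac1n|\sum_xS_xu(x)|\le10\tau\|u\|_\mu$ for all functions $u$;*
3. *$\frac1n\sum_{x\in H}|S_x|\ge\tau/7$;*
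4. *$\sum_xS_xf(x)\le0$.*

*Proof* By Chernoff's bound, $n\mu(x)/2\le N_x\le2n\mu(x)$ holds for all $x$ with probability at least $1-4d/(8d)=1/2$. Condition on such inputs.

Let $Z:=\sum_{x\in H}|S_x|$ and $s:=\sum_{x\in H}\sqrt{N_x}\ge\sqrt{nd}/2$. Khintchine's inequality gives $\mathbb EZ\ge s/\sqrt3$, while $\mathbb EZ^2\le s^2$. By the Paley–Zygmund inequality, $Z\ge\mathbb EZ/2\ge\sqrt{nd}/7$ with probability at least $1/12$. This is property 3.

The variable $\sum_xS_x^2/(n\mu(x))$ has mean at most $4d$, so it exceeds $100d$ with probability less than $1/24$. When it does not, property 2 follows from the Cauchy–Schwarz inequality.

Thus properties 1–3 hold with probability at least $1/48$. They are unaffected by reversing all signs, so imposing property 4 at most halves the probability. □

A sample with these four properties will be called *regular*.

## 3 The convex hull barrier

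The idea of the main theorem is to put almost all of the mass on one half of a split pair, and the target on the other. The noise on the heavy half keeps the dual norm of the residual large. By Lemma 1, the norm of an accurate solution can then grow only slightly each time the mass of the light half is doubled. Applied to the target whose solution has the largest norm, this leads to a contradiction.

**Theorem 1** (Lower bound for all Banach spaces) *Let $A_1,A_2$ be a $\gamma$-split pair of size $d\ge1$ for $\mathcal F$, and let $\nu$ be the uniform distribution on $A_1\cup A_2$. Let $J\ge1$ be an integer with $2^{-J}n\ge8d\log(8d)$, and let the noise consist of independent uniform random signs. For every RKBS $\mathcal B$ on $X$ there exist $f\in\mathcal F$ and a distribution $\mu$ with $2^{1-J}\nu\le\mu\le2\nu$ such that, with probability at least $1/96$, every admissible $g$ satisfies*
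$$\|g-f\|_\mu^2>10^{-6}\min\Big\{\frac dn,\ \frac{\gamma^2}{J^2},\ \frac{2^Jd\gamma^2}{n}\Big\}.\tag{5}$$

*Proof* Set $\tau:=\sqrt{d/n}$ and
$$\varepsilon:=10^{-3}\min\{\tau,\ \gamma/J,\ 2^{J/2}\tau\gamma\},$$
so that the right side of (5) is $\varepsilon^2$. For $i=1,2$, choose a finite family $\mathcal F_i\subseteq\mathcal F$ that vanishes on $A_{3-i}$ and $\gamma$-shatters $A_i$. For $1\le l\le J$, let $\mu_{i,l}$ give mass $2^{-l}/d$ to each point of $A_i$ and mass $(1-2^{-l})/d$ to each point of $A_{3-i}$. Then
$$\mu_{i,1}=\nu,\qquad 2^{1-J}\nu\le\mu_{i,l}\le2\nu,\qquad\mu_{i,l}\le2\mu_{i,l+1}\quad(l<J).\tag{6}$$
Lemma 3 applies to $\mu_{i,l}$ with $H=A_{3-i}$.

Assume that the conclusion fails. Then for all $i$, all $f\in\mathcal F_i$ and all $l$, some regular sample for $(f,\mu_{i,l})$ has an admissible function $g_{i,f,l}$ with
$$\|g_{i,f,l}-f\|_{\mu_{i,l}}\le\varepsilon.\tag{7}$$
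Fix these samples and functions, and let
$$M:=\max\{\|g_{i,f,1}\|_{\mathcal B}:i=1,2,\ f\in\mathcal F_i\}.$$
By symmetry, we may suppose that the maximum is attained at $i=1$ and some $f\in\mathcal F_1$. For this $f$, write $g_l:=g_{1,f,l}$ and $\mu_l:=\mu_{1,l}$. Let $r_l$ be the residual functional of $g_l$, and put $\Lambda_l:=\|r_l\|_{\mathcal B^*}$. In terms of the corresponding sample,
$$r_l(u)=\sum_xv_xu(x),\qquad v_x:=\frac{S_x-N_x\,(g_l-f)(x)}n.$$
This formula defines $r_l(u)$ for every function $u$ on $X$. Properties 1 and 2, together with (7), give
$$|r_l(u)|\le(10\tau+2\varepsilon)\|u\|_{\mu_l}\le11\tau\|u\|_{\mu_l}.\tag{8}$$

We first bound $\Lambda_l$ from below. By properties 1 and 3,
$$\sum_{x\in A_2}|v_x|\ge\tau/7-2\varepsilon\ge\tau/14.$$
The family $\mathcal F_2$ shatters $A_2$ and vanishes on $A_1$. So (3) provides $f'\in\mathcal F_2$ with $|r_l(f')|\ge\tau\gamma/14$. The function $h:=g_{2,f',1}$ satisfies $\|h\|_{\mathcal B}\le M$. By (6) and (7), it also satisfies $\|h-f'\|_{\mu_l}\le\sqrt2\,\varepsilon$. Hence (8) yields
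$$\Lambda_lM\ge|r_l(h)|\ge\frac{\tau\gamma}{14}-16\tau\varepsilon\ge\frac{\tau\gamma}{28},\qquad1\le l\le J.\tag{9}$$
In particular, $M$ and all the $\Lambda_l$ are positive.

We next compare consecutive solutions. For $l<J$, (6) and (7) imply $\|g_l-g_{l+1}\|_{\mu_l}\le(1+\sqrt2)\varepsilon$. Lemma 1 gives $r_l(g_l)=\Lambda_l\|g_l\|_{\mathcal B}$, whereas $r_l(g_{l+1})\le\Lambda_l\|g_{l+1}\|_{\mathcal B}$. Therefore
$$\Lambda_l\big(\|g_l\|_{\mathcal B}-\|g_{l+1}\|_{\mathcal B}\big)\le r_l(g_l-g_{l+1})\le27\tau\varepsilon.\tag{10}$$

Finally, $f$ vanishes on $A_2$, so $\|f\|_{\mu_J}\le2^{-J/2}$. Properties 1 and 4 then give $r_J(f)\le2\varepsilon2^{-J/2}$. By Lemma 1 and (8),
$$\Lambda_J\|g_J\|_{\mathcal B}=r_J(g_J-f)+r_J(f)\le11\tau\varepsilon+2\varepsilon2^{-J/2}.\tag{11}$$

Divide (10) by $\Lambda_l$ and (11) by $\Lambda_J$, add the results, and use (9). We obtain
$$M=\|g_1\|_{\mathcal B}\le\frac{28M}{\tau\gamma}\big(27J\tau\varepsilon+2\varepsilon2^{-J/2}\big)\le(0.756+0.056)M.$$
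This is impossible, since $M>0$. □

Because (5) holds for all admissible functions at once, it applies even when $\lambda$ and $\phi$ are chosen by an oracle that sees both the sample and the target.

**Theorem 2** (Convex hull barrier) *Every class $\mathcal F$ satisfies*
$$\mathfrak B_n(\mathcal F)+\frac1n\ge\frac{c\,\rho_n^\flat}{\log^2n}.\tag{12}$$
*If $\mathcal F$ is local, then (2) holds with a constant depending only on $L$.*

*Proof* Take a $\gamma$-split pair of size $d_0\ge1$. Necessarily $\gamma\le1$. Set
$$d:=\min\Big\{d_0,\ \Big\lfloor\frac{n\gamma^2}{100\log^2n}\Big\rfloor\Big\}.$$
If $d=0$, then $\gamma^2/\log^2n\le100/n$. Otherwise $8d\le n$ and $16d\log(8d)\le n$. Let $J$ be the largest integer with $2^{-J}n\ge8d\log(8d)$. Then $1\le J\le\log_2n$ and $2^Jd/n\ge1/(16\log n)$. Theorem 1, applied to subsets of size $d$, gives
$$\mathfrak B_n(\mathcal F)\ge c\min\{d_0/n,\ \gamma^2/\log^2n\}.$$
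Taking the supremum over all split pairs proves (12). For a local class we have $\rho_n\le L^2\rho_n^\flat+L/n$, so (2) follows from Lemma 2. □

For an arbitrary class $\mathcal F$ on $X\subseteq\mathbb R^D$, one may also apply (12) to the products $f\mathbf 1_H$, where $f\in\mathcal F$ and $H$ is a half-space. Bisecting a shattered set shows that this class has $\gamma$-split pairs of size $\lfloor d(\gamma)/2\rfloor$. Thus, once a single unknown cut is allowed, regularization cannot beat the minimax rate of $\operatorname{aco}\mathcal F$ by more than logarithmic factors.

If the regularizer is fixed before the data are seen, locality can be replaced by a very weak condition.

**Proposition 3** (Regularizer independent of the data) *Suppose that $0\in\mathcal F$ and that every function in $\mathcal F$ has a zero. Suppose that $\mathcal F$ $\gamma$-shatters a set $A$ of size $d$, where $1\le d\le n\gamma^2$ and $n\ge8d\log(8d)$. Then for all fixed $\mathcal B,\lambda,\phi$ there is a distribution with target $f\in\mathcal F$ under which, with probability at least $1/96$, every minimizer $g$ of (1) satisfies $\|g-f\|_\mu^2>cd/(n\log n)$.*

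*Proof* Put $\Omega(g):=\lambda\phi(\|g\|_{\mathcal B})$, $\tau:=\sqrt{d/n}$, $\varepsilon^2:=c\tau^2/\log n$ and $J:=\lceil\log_2\varepsilon^{-2}\rceil$. Choose $c$ so small that $\varepsilon\le10^{-5}\tau$ and $4J\varepsilon^2<0.006\tau^2$. Let $\nu$ be uniform on $A$, and assume that the conclusion fails.

Given $f\in\mathcal F$ with $f(x_f)=0$, let $\mu_l:=2^{-l}\nu+(1-2^{-l})\delta_{x_f}$. Starting from $g_J:=0$, we construct functions $g_J,\dots,g_0$ with $\|g_l-f\|_{\mu_l}\le\varepsilon$. Since $\mu_l\le2\mu_{l+1}$, a noiseless sample from $\mu_l$ satisfies $\mathcal L(g_{l+1})\le4n\varepsilon^2$ with probability at least $1/2$. Some such sample has a minimizer $g_l$ with error at most $\varepsilon$, and minimality gives $\Omega(g_l)\le\Omega(g_{l+1})+4n\varepsilon^2$. Thus $f$ is within $\varepsilon$ in $L^2(\nu)$ of the set
$$\{h:\Omega(h)\le\Omega(0)+4Jn\varepsilon^2\}.$$
This set is absolutely convex, so the same is true of every element of $[-\gamma,\gamma]^A$.

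Now take a regular sample for the target $0$ and the distribution $\nu$, with $H=A$, that has a minimizer $g$ with $\|g\|_\nu\le\varepsilon$. Choose $h$ in the set above within $\varepsilon$ of the function $x\mapsto(\tau/28)\operatorname{sgn}S_x$. By regularity,
$$\mathcal L(0)-\mathcal L(h)\ge2n\Big(\frac{\tau^2}{196}-10\tau\varepsilon\Big)-2n\Big(\frac\tau{28}+\varepsilon\Big)^2\ge0.007n\tau^2,$$
while $\mathcal L(0)-\mathcal L(g)\le20n\tau\varepsilon\le0.001n\tau^2$. Since $\Omega(g)\ge\Omega(0)$, the function $h$ has a smaller objective value than $g$, a contradiction. □

## 4 Optimal rates

Let $\mathcal K$ be the pointwise closure of $\operatorname{aco}\mathcal F$. It is absolutely convex and compact in $\mathbb R^X$. It is therefore the unit ball of an RKBS, the *variation space* of $\mathcal F$. The upper bounds in the next theorem come from standard estimates. What is new is that no other space improves on them.

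**Theorem 4** (Optimal exponent) *Suppose that $\log d(\gamma)/\log(1/\gamma)$ tends to $p\in(0,\infty)$ as $\gamma\to0$, and that the same holds for $d^\flat$. (The latter is automatic for a local class.) Assume one of the following:*

(i) *$p\le2$;*

(ii) *$X$ is a bounded subset of $\mathbb R^D$, and the functions in $\mathcal F$ satisfy a common Hölder condition.*

*Then both $\mathfrak B_n(\mathcal F)$ and $\mathfrak M_n(\operatorname{aco}\mathcal F)$ are of the form $n^{-2/(2+p)+o(1)}$. In case (i), this rate is attained in the variation space, which does not depend on $n$.*

*Proof* Both $\rho_n$ and $\rho_n^\flat$ are $n^{-2/(2+p)+o(1)}$. By Lemma 2 and Theorem 2, only the upper bound on $\mathfrak B_n(\mathcal F)$ remains. Least squares over the unit ball of a space is an instance of (1): take $\lambda=1$, with $\phi=0$ on $[0,1]$ and $\phi=5n$ elsewhere.

By [18], the metric entropy of $\mathcal K$ at scale $t$ in any empirical $L^2$ norm is at most $Cd(ct)\log(2/t)$. It is thus $O(t^{-q})$ for every $q>p$. If $p<2$, choose $q<2$. Under this uniform entropy bound, least squares over a bounded convex class containing the target has risk $O(n^{-2/(2+q)})$; see [17] and [13, Chap. 5]. Letting $q$ decrease to $p$ settles this case.

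For any class $\mathcal G$ bounded by $1$, symmetrization and contraction bound the risk of least squares over $\mathcal G$ by
$$\inf_{g\in\mathcal G}\|g-f\|_\mu^2+C\,\mathbb E\sup_{g\in\mathcal G}\Big|\frac1n\sum_j\sigma_jg(x_j)\Big|,\tag{13}$$
where the $\sigma_j$ are random signs. If $p=2$, take $\mathcal G=\mathcal K$. Dudley's entropy bound shows that (13) is $O(n^{-1/q})$ for every $q>2$.

It remains to treat (ii) with $p>2$. Apply (4) to a sufficiently fine net of $X$, whose size is polynomial in $1/t$. This shows that the entropy of $\mathcal F$ in the supremum norm is at most $t^{-p-o(1)}$. Let $\mathcal N$ be a minimal $t$-net of $\mathcal F$ in that norm, with $t:=n^{-1/(2+p)}$. Take $\mathcal G:=\operatorname{aco}\mathcal N$ as the unit ball. The supremum in (13) is attained on $\mathcal N$, so Dudley's bound makes (13) at most
$$t^2+t^{1-p/2-o(1)}n^{-1/2}=t^{2-o(1)}.$$
The proof is complete. □

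**Corollary 5** (A single neuron) *Let $X$ be the unit ball of $\mathbb R^D$, $D\ge2$, and let*
$$\mathcal F:=\{x\mapsto(w\cdot x-b)_+:|w|=1,\ 0\le b\le1\}.$$
*Then $\mathfrak M_n(\mathcal F)=O(\log n/n)$, whereas*
$$\mathfrak B_n(\mathcal F)=n^{-\frac{D+3}{2D+3}+o(1)}.$$

*Proof* In this proof constants depend on $D$. The first bound is attained by least squares over a $1/n$-net of $\mathcal F$ in the supremum norm. For the second, we verify the hypothesis of Theorem 4(i) with $p=2D/(D+3)$.

To construct split pairs, we use a Fourier argument from discrepancy theory [16]; compare [22]. For $m\in\mathbb N$, let
$$h:=\frac1{8m\sqrt D},\qquad A_1:=\tfrac12e_1+h\{0,\dots,m-1\}^D,\qquad A_2:=-A_1.$$
Let $U$ be the cap of unit vectors with $w_1\ge1/2$. For $w\in U$ and $x\in A_1$, we have $w\cdot x\in[1/8,5/8]$. The neurons with $w\in U$ therefore vanish on $A_2$. Given $v\in\mathbb R^{A_1}$, define
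$$F_w(b):=\sum_xv_x(w\cdot x-b)_+,\qquad\Gamma:=\sup_{w\in U,\,0\le b\le1}|F_w(b)|,\qquad\hat v(\zeta):=\sum_xv_xe^{i\zeta\cdot x}.$$
Fix $\chi\in C_c^\infty(0,1)$ equal to $1$ on $[1/8,5/8]$. Taylor's formula for $t\mapsto e^{i\omega t}\chi(t)$ gives
$$\hat v(\omega w)=\int_0^1F_w(b)e^{i\omega b}\big(-\omega^2\chi(b)+2i\omega\chi'(b)+\chi''(b)\big)\,db.$$
By Plancherel's theorem, $\int_T^{2T}|\hat v(\omega w)|^2d\omega\le CT^4\Gamma^2$ for $T\ge1$. Hence the integral of $|\hat v|^2$ over the region $\{\omega w:T\le\omega\le2T,\ w\in U\}$ is at most $CT^{D+3}\Gamma^2$.

If $T$ is a sufficiently large multiple of $1/h$, this region contains an axis-parallel cube of side $2\pi/h$. The integral over that cube equals $(2\pi/h)^D\sum_xv_x^2$. Thus
$$\Gamma\ge ch^{3/2}\Big(\sum_xv_x^2\Big)^{1/2}\ge cm^{-(D+3)/2}\sum_x|v_x|.$$
By (3) and symmetry, $A_1,A_2$ is a $cm^{-(D+3)/2}$-split pair of size $m^D$. So $d^\flat(\gamma)\ge c\gamma^{-p}$ for small $\gamma$.

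Conversely, by [21], every function in $\operatorname{aco}\mathcal F$ is uniformly within $Ck^{-1/2-3/(2D)}=Ck^{-1/p}$ of a shallow ReLU network with $k$ neurons. Networks with $k=\lceil C\gamma^{-p}\rceil$ neurons therefore realize all sign patterns on a $\gamma$-shattered set. Their VC dimension is $O(k\log k)$ by [4]. Hence $d(\gamma)\le C\gamma^{-p}\log(2/\gamma)$. □

The exponent $(D+3)/(2D+3)$ is the one found in [19] for the entire ball of infinitely wide shallow networks. Corollary 5 shows that a single neuron already forces it on every Banach space. The lower bound passes to every class containing these neurons, including classes of deep networks.

## 5 Spaces adapted to the input distribution

In Theorem 1 the input distribution is chosen after the space. We now show that this order is essential. For a probability measure $\nu$ on $X$ and $\kappa\ge1$, let $\mathcal D_\kappa(\nu)$ be the set of probability measures $\mu$ with $\nu/\kappa\le\mu\le2\nu$.

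We need a consequence of the concentration inequalities of Klein and Rio [12, Theorems 1.1 and 1.2]. Let $Z$ be the supremum of a separable empirical process. Suppose that its summands are independent, centered and bounded by $U$ in absolute value, and that each of its sums has variance at most $V$. Then for $t>0$,
$$\mathbb P\Big(|Z-\mathbb EZ|>\tfrac12\mathbb EZ+C(\sqrt{Vt}+Ut)\Big)\le2e^{-t}.\tag{14}$$

**Theorem 6** (Entropy rate for arbitrary classes) *Let $f_1,\dots,f_m:X\to[-1,1]$ be such that each $f\in\mathcal F$ is within $\eta$ of some $f_i$ in $L^2(\nu)$. There exist an absolute constant $\lambda$ and a uniform RKBS $\mathcal B$, depending only on the $f_i$ and on $\nu,\eta,\kappa,n$, with the following property. For all $f\in\mathcal F$ and $\mu\in\mathcal D_\kappa(\nu)$, every minimizer $\hat f$ of (1) with $\phi(t)=t$ satisfies*
$$\mathbb E\|\hat f-f\|_\mu^2\le C\Big(\eta^2+\frac{\kappa\log(mn)}n\Big).$$

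*Proof* Let $\mathcal V$ be the span of the $f_i$, and put $k:=\log(8mn)$. Define
$$W(u):=\sum_{j=1}^{2n}\sigma_ju(t_j),$$
where the points $t_j\sim\nu$ and the random signs $\sigma_j$ are all independent.

We first choose weights, by a discrete version of the variational solution of Minkowski's problem. For $w\in\{0,\dots,2n\}^m$, let $E(w)$ be the event that $|W(f_l)|\le w_l$ for all $l$. Fix $w$ maximizing
$$\mathbb P(E(w))-\frac1{4mn}\sum_lw_l.$$
Comparison with $(2n,\dots,2n)$ shows that $\mathbb P(E(w))\ge1/2$. If $w_i\ge1$, lowering $w_i$ by one must remove probability at least $1/(4mn)$. Using the symmetry of $W$, we conclude that for every $i$ the event
$$E_i:=E(w)\cap\{W(f_i)\ge w_i-1\}$$
has probability at least $e^{-k}$. Introduce on $\mathcal V$ the seminorm
$$q(g):=\inf\Big\{\sum_l|c_l|w_l:g=\sum_lc_lf_l\Big\}.$$
On $E_i$ we have
$$W(g-f_i)\le q(g)-q(f_i)+1,\qquad g\in\mathcal V.\tag{15}$$

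Next we turn (15) into a bound on expectations. Let $R>0$, to be specified later, and set
$$b:=C_1\big(R\sqrt{n\kappa k}+k\big)+n\eta^2,$$
where $C_1\ge1$ is a large absolute constant. Let $a\in\mathbb R$, and let $\mathcal H$ be a nonempty set of functions $g\in\mathcal V$ satisfying
$$\|g\|_\infty\le3,\qquad\|g-f_i\|_\nu\le\sqrt\kappa R,\qquad q(g)\le q(f_i)+a.$$
The exceptional event in (14) with $t=3k$ is too small to contain $E_i$. Hence (15) implies
$$\mathbb E\sup_{g\in\mathcal H}W(g-f_i)\le2(a+b).\tag{16}$$
For a singleton, the left side is zero. Therefore
$$q(g)\ge q(f_i)-b\quad\text{whenever }\|g\|_\infty\le3\text{ and }\|g-f_i\|_\nu\le\sqrt\kappa R.\tag{17}$$

Define a norm on $\mathcal V$ by $N(g):=q(g)+2b\|g\|_\infty$. Fix $f$ and $\mu$, and choose $i$ with $\|f_i-f\|_\mu^2\le2\eta^2$. Consider the closed convex set
$$\mathcal G:=\{g\in\mathcal V:N(g)\le N(f_i)+2b,\ \|g-f_i\|_\mu\le R,\ \|g\|_\infty\le3\}.$$
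By (17), each $g\in\mathcal G$ satisfies
$$\|g\|_\infty\le\tfrac52,\qquad q(g)\le q(f_i)+4b,\qquad N(g)\ge N(f_i)-3b.\tag{18}$$

To pass from $\nu$ to $\mu$, retain each $t_j$ with probability $\frac12\frac{d\mu}{d\nu}(t_j)$. The retained points are independent with law $\mu$, and with probability at least $1/2$ there are at least $n$ of them. By Jensen's inequality, (16) and (18),
$$\mathbb E\sup_{g\in\mathcal G}\sum_{j=1}^n\sigma_j(g-f_i)(x_j)\le2\,\mathbb E\sup_{g\in\mathcal G}W(g-f_i)\le20b.$$
Now consider the centered process
$$\Delta(g):=n\|g-f\|_\mu^2-n\|f_i-f\|_\mu^2-\mathcal L(g)+\mathcal L(f_i).$$
Symmetrization and contraction give $\mathbb E\sup_{\mathcal G}\Delta\le Cb$. On $\mathcal G$, its summands are bounded by $C$ and its variance is at most $CnR^2$. So by (14),
$$\sup_{g\in\mathcal G}\Delta(g)\le C_2b\tag{19}$$
with probability at least $1-2e^{-3k}$. The constant $C_2$ is absolute and does not depend on $R$.

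Set $\lambda:=C_2+2$, $\mathcal E:=\mathcal L+\lambda N$ and $R^2:=C_3(\eta^2+\kappa k/n)$. Suppose that (19) holds, and let $g\in\mathcal G$. If $N(g)=N(f_i)+2b$, then
$$\mathcal E(g)-\mathcal E(f_i)\ge-2b-C_2b+2\lambda b\ge b.$$
If $\|g-f_i\|_\mu=R$, then by (18)
$$\mathcal E(g)-\mathcal E(f_i)\ge\tfrac12nR^2-(4+C_2+3\lambda)b\ge b,$$
provided that the absolute constant $C_3$ is large enough.

The space $\mathcal V$ is finite dimensional, so $N$ can be approximated from above by smooth, strictly convex norms. Choose such a norm $\|\cdot\|_{\mathcal B}\ge N$ with $\lambda(\|f_l\|_{\mathcal B}-N(f_l))<b$ for all $l$. Then $\mathcal B$ is a uniform RKBS, and every minimizer $\hat f$ satisfies $\mathcal E(\hat f)<\mathcal E(f_i)+b$.

We conclude with the usual localization by convexity, as in [14]. If $\hat f\notin\mathcal G$, the segment from $f_i$ to $\hat f$ leaves $\mathcal G$ at a point $g$. By (18), one of the first two constraints defining $\mathcal G$ is an equality at $g$. But convexity gives $\mathcal E(g)<\mathcal E(f_i)+b$, contrary to the two estimates above. Thus $\|\hat f-f\|_\mu\le R+\sqrt2\eta$ whenever (19) holds.

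In all cases $2\lambda b\|\hat f\|_\infty\le\mathcal L(0)\le4n$, so $\|\hat f\|_\infty\le n$. The exceptional event therefore contributes at most $2(n+1)^2e^{-3k}\le C/n$ to the risk. □

For bounded $\kappa$ and a class with $L^2(\nu)$ entropy of order $\eta^{-s}$, Theorem 6 gives the rate $n^{-2/(2+s)}$. This is the classical minimax rate of the class itself [25], however large its convex hull may be. The following example shows that the dependence on $\kappa$ is sharp up to logarithms.

**Corollary 7** (The cost of an uncertain input distribution) *Let $n$ be sufficiently large and $m\ge4\sqrt n$. On $X=\{-1,1\}^m$, let $\mathcal F$ consist of the two-sparse linear functions $x\mapsto(x^{(a)}-x^{(b)})/2$. There is a distribution $\nu$ such that, for every $\kappa\ge1$, the quantity $\mathfrak B_{n,\kappa}$ obtained by restricting $\mu$ to $\mathcal D_\kappa(\nu)$ in the definition of $\mathfrak B_n(\mathcal F)$ satisfies*
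$$c\min\Big\{\frac\kappa n,\ \frac1{\sqrt n\,\log n}\Big\}\le\mathfrak B_{n,\kappa}\le C\min\Big\{\frac{\kappa\log m}n,\ \sqrt{\frac{\log m}n}\Big\}.$$

*Proof* The upper bounds follow from Theorem 6 with $\eta=0$, and from (13) with $\mathcal G=\operatorname{aco}\mathcal F$.

For the lower bound, let $d$ be the largest power of two not exceeding $\sqrt n/\log n$. Let $Q$ be a Hadamard matrix of order $d$, with rows $Q_1,\dots,Q_d$. The functions $f_i(x):=(x^{(2i)}-x^{(2i-1)})/2$, $1\le i\le2d$, jointly take every value in $\{-1,0,1\}^{2d}$. Choose $A_1$ and $A_2$ on which these values are $(Q_a,0)$ and $(0,Q_a)$ respectively, for $1\le a\le d$. Since
$$\|Q^Tv\|_\infty\ge\|v\|_2\ge d^{-1/2}\|v\|_1,$$
these sets form a $d^{-1/2}$-split pair. Let $\nu$ be uniform on their union, and apply Theorem 1 with the largest $J$ such that $2^J\le\min\{2\kappa,\sqrt n/8\}$. □

Least squares over this finite class has risk $O(\log m/n)$ for every $\mu$. Up to a logarithm, Corollary 7 is thus a random-design counterpart of the slow rate of [28], valid for every norm.

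## 6 Conclusion

Regularization in a Banach space can exploit a nonconvex class fully when the space is adapted to the input distribution. Without that information, it is limited on local classes to the rate of the absolutely convex hull. When the hull has shattering exponent at most two, the variation norm attains the best exponent among all norms.

Several questions remain. We have not determined the exact logarithmic factors. For $p>2$, the matching upper bound uses Hölder continuity, and we do not know whether this assumption can be removed. When the regularization parameter depends on the data, our lower bound is expressed through split pairs, and the optimal rate for nonlocal classes is not identified here. Finally, the distributions in Theorem 1 are discrete, while the spaces in Theorem 6 vary with $n$. It would be interesting to find the best rate of a single space with a continuous kernel under a fixed smooth input distribution.
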